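# A short proof of strong convergence of a hybrid method for common solutions in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Sun's strong convergence theorem for common solutions of a generalized equilibrium problem, two variational inclusions and countably many nonexpansive fixed point problems in a real Hilbert space. The assumptions on the operators, the bounds on the step sizes and the existence of a common solution are as in Sun's theorem. For the weights we need only $\sum\alpha_n=\infty$ and $\alpha_n/\gamma_n\to0$, and the step sizes need not vary slowly. The proof shows that failure of convergence would produce a solution closer to the anchor than the nearest one.

**Keywords:** equilibrium problem; fixed point; Halpern iteration; variational inclusion; $W$-mapping

## 1 Introduction and preliminaries

Anchored iterations, which go back to Halpern [1], approximate the point nearest to a given anchor among those satisfying several constraints. Sun [2, Theorem 2.1] proved strong convergence of such an iteration, built from an equilibrium step, two forward–backward steps and a $W$-mapping [3]. That proof compares consecutive iterates, applies Suzuki's lemma [4], and passes through the limit of the $W$-mappings. Our purpose is to prove the theorem more simply.

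Shorter routes than Sun's are known. The closest general one is the theory of strongly nonexpansive sequences [5, 6]; see also [7]. The proof in [6] bounds the iterates and uses Maingé's lemma [8] to show that their distance to the expected limit converges. It then repeats the limiting argument in order to apply a lemma on real recursions. To use it here, one must also verify two sequential properties of the composite mappings. A related two-stage lemma for real sequences appears in [9, Lemma 3.1], and a parameter condition was removed from a related equilibrium algorithm in [10].

Our proof uses a single subsequence. This device, with the residual divided by $\alpha_n$, is known; see, for example, [11]. It is normally combined with a bound on the iterates, the variational characterization of the projection and a recursion lemma. We dispense with these by retaining the distance from the new iterate to the anchor in the basic estimate. The resulting inequality (2.4) bounds the subsequence, makes its residuals vanish, and confines it to a ball that misses the solution set. Even the convexity of that set is not used.

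The three lemmas below rest on known ideas and are proved in full. The operator attached to a bifunction is studied in [12]. Lemmas 1.1 and 1.2 use Minty's linearization and the standard forward–backward estimate; see [13, 14]. An estimate for $W$-mappings with the same consequence as Lemma 1.3 appears in the recent preprint [15, Theorem 3.1], and our comparison with that preprint is limited to this estimate. Our contribution is the simplified proof as a whole; we claim no priority for the lemmas or for the weaker parameter conditions.

The rest of this section contains the definitions and lemmas. Section 2 proves the theorem, and Section 3 gives two special cases.

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Strong and weak convergence are written $\to$ and $\rightharpoonup$. Expanding the squares shows that every finite convex combination $\bar v=\sum t_iv_i$ satisfies

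$$\sum t_i\|v_i-p\|^2=\|\bar v-p\|^2+\sum t_i\|v_i-\bar v\|^2,\qquad p\in H. \tag{1.1}$$

For two points, the last sum equals $t_1t_2\|v_1-v_2\|^2$.

A mapping $A:C\to H$ is *$\delta$-inverse-strongly monotone*, where $\delta>0$, if

$$\langle Ax-Ay,x-y\rangle\ge\delta\|Ax-Ay\|^2,\qquad x,y\in C.$$

A mapping $S:C\to C$ is *nonexpansive* if $\|Sx-Sy\|\le\|x-y\|$ for all $x,y\in C$. Squaring this inequality shows that $I-S$ is then $\frac12$-inverse-strongly monotone. We write $\operatorname{Fix}(S)$ for the fixed point set.

An operator $M:H\rightrightarrows H$ is *monotone* if $\langle g-g',x-x'\rangle\ge0$ whenever $g\in Mx$ and $g'\in Mx'$. It is *maximal monotone* if, in addition, it has no proper monotone extension. Its resolvent is $J_r^M=(I+rM)^{-1}$. We call $M$ *demiclosed* if $g_n\in Mx_n$, $x_n\rightharpoonup q$ and $g_n\to g$ imply $g\in Mq$.

The bifunction $F:C\times C\to\mathbb R$ is assumed to satisfy, for all $x,y,z\in C$:

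- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and weakly lower semicontinuous.

Let $EP(F,A)$ be the set of $x\in C$ such that $F(x,y)+\langle Ax,y-x\rangle\ge0$ for all $y\in C$. Put

$$M_Fx=\{g\in H: F(x,y)\ge\langle g,y-x\rangle\ \text{for all }y\in C\},\qquad x\in C,$$

and $M_Fx=\emptyset$ for $x\notin C$. By definition, $EP(F,A)=(A+M_F)^{-1}(0)$.

**Lemma 1.1** *Inverse-strongly monotone mappings $A:C\to H$, maximal monotone operators $M$, and the operator $M_F$ are monotone and demiclosed.*

*Proof* Let $x_n\rightharpoonup q$ and $g_n\to g$, with $(x_n,g_n)$ in the graph of the operator concerned. In the first and third cases $q\in C$, because $C$ is weakly closed.

For $A$, we have $\delta\|g_n-Aq\|^2\le\langle g_n-Aq,x_n-q\rangle\to0$, so $g=Aq$.

For $M$, the inequality $\langle g_n-g',x_n-x'\rangle\ge0$ passes to the limit whenever $g'\in Mx'$. Maximality gives $g\in Mq$.

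For $M_F$, monotonicity follows by adding two defining inequalities and using (A2). For $y\in C$ we have $F(y,x_n)\le-F(x_n,y)\le\langle g_n,x_n-y\rangle$, so $F(y,q)\le\langle g,q-y\rangle$ by (A4). Applying this to $y_t=ty+(1-t)q$, where $0<t<1$, gives

$$0=F(y_t,y_t)\le tF(y_t,y)+(1-t)F(y_t,q)\le tF(y_t,y)+t(1-t)\langle g,q-y\rangle.$$

Divide by $t$ and let $t\downarrow0$. By (A3), $F(q,y)\ge\langle g,y-q\rangle$. Thus $g\in M_Fq$. □

**Lemma 1.2** *Let $A:C\to H$ be $\delta$-inverse-strongly monotone, let $M$ be monotone and demiclosed, and let $p\in(A+M)^{-1}(0)$. Suppose that $0<a\le t_n\le b<2\delta$ and that $v_n,v_n^+\in C$ satisfy*

$$g_n:=\frac{v_n-v_n^+}{t_n}-Av_n\in Mv_n^+. \tag{1.2}$$

*Then $d_n:=\|v_n-p\|^2-\|v_n^+-p\|^2\ge0$. Along any subsequence on which $d_n\to0$, we have $v_n-v_n^+\to0$, and every weak cluster point of $v_n$ lies in $(A+M)^{-1}(0)$.*

*Proof* Put $e_n=Av_n-Ap$ and $f_n=g_n+Ap$. Then

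$$(v_n-p)-t_ne_n=(v_n^+-p)+t_nf_n.$$

We have $\langle e_n,v_n-p\rangle\ge\delta\|e_n\|^2$, and $\langle f_n,v_n^+-p\rangle\ge0$ because $-Ap\in Mp$. Squaring both sides therefore gives

$$d_n\ge t_n(2\delta-t_n)\|e_n\|^2+t_n^2\|f_n\|^2.$$

If $d_n\to0$, then $e_n,f_n\to0$. Hence $v_n-v_n^+=t_n(e_n+f_n)\to0$, $Av_n\to Ap$ and $g_n\to-Ap$. At a weak cluster point $q$, demiclosedness of $A$ and $M$ gives $Aq=Ap$ and $-Ap\in Mq$. Thus $0\in Aq+Mq$. □

Given nonexpansive mappings $S_k:C\to C$ and numbers $\theta_k\in(0,1)$, $k\ge1$, define

$$U_{n,n+1}=I,\qquad U_{n,k}=\theta_kS_kU_{n,k+1}+(1-\theta_k)I\quad(k=n,\dots,1),\qquad W_n=U_{n,1}. \tag{1.3}$$

Each $W_n$ maps $C$ into $C$ and fixes the common fixed points of the $S_k$.

**Lemma 1.3** *Let $p\in\bigcap_k\operatorname{Fix}(S_k)$ and $y_n\in C$. Then $d_n:=\|y_n-p\|^2-\|W_ny_n-p\|^2\ge0$. Along any subsequence on which $d_n\to0$, we have $y_n-W_ny_n\to0$, and every weak cluster point of $y_n$ lies in $\bigcap_k\operatorname{Fix}(S_k)$.*

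*Proof* Put $h_{n,k}=S_kU_{n,k+1}y_n-y_n$ and $L_{n,k}=\|y_n-p\|^2-\|U_{n,k}y_n-p\|^2$. By (1.1) and nonexpansiveness of $S_k$,

$$L_{n,k}\ge\theta_kL_{n,k+1}+\theta_k(1-\theta_k)\|h_{n,k}\|^2.$$

Since $L_{n,n+1}=0$, it follows that

$$d_n=L_{n,1}\ge\sum_{k=1}^n\theta_1\cdots\theta_k(1-\theta_k)\|h_{n,k}\|^2.$$

If $d_n\to0$, then $h_{n,k}\to0$ for each fixed $k$. As $U_{n,k}y_n-y_n=\theta_kh_{n,k}$, we get $W_ny_n-y_n\to0$ and, for $n>k$,

$$\|S_ky_n-y_n\|\le\|y_n-U_{n,k+1}y_n\|+\|h_{n,k}\|\le\|h_{n,k+1}\|+\|h_{n,k}\|\to0.$$

Each $I-S_k$ is demiclosed by Lemma 1.1, which proves the last assertion. □

## 2 Main results

**Theorem 2.1** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F$ satisfy* (A1)–(A4). *Let $A_j:C\to H$ be $\delta_j$-inverse-strongly monotone for $j=1,2,3$, and let $M_1,M_2$ be maximal monotone operators with domains in $C$. Let $S_k:C\to C$, $k\ge1$, be nonexpansive, with $W_n$ given by* (1.3). *Suppose that*

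$$\Omega:=\bigcap_{k=1}^\infty\operatorname{Fix}(S_k)\cap EP(F,A_3)\cap(A_1+M_1)^{-1}(0)\cap(A_2+M_2)^{-1}(0)\ne\emptyset.$$

*Let $u,x_1\in C$, and let the sequences $x_n,u_n,z_n,y_n\in C$ satisfy*

$$\begin{cases}
F(u_n,y)+\langle A_3x_n,y-u_n\rangle+\dfrac1{\lambda_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in C,\\[1mm]
z_n=J^{M_2}_{s_n}(u_n-s_nA_2u_n),\\[1mm]
y_n=J^{M_1}_{r_n}(z_n-r_nA_1z_n),\\[1mm]
x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nW_ny_n,
\end{cases} \tag{2.1}$$

*where $\alpha_n,\gamma_n>0$, $\beta_n\ge0$ and $\alpha_n+\beta_n+\gamma_n=1$. Assume that*

- (a) $0<a\le\lambda_n\le b<2\delta_3$, $\ 0<a'\le r_n\le b'<2\delta_1$, $\ 0<\bar a\le s_n\le\bar b<2\delta_2$;
- (b) $\sum_n\alpha_n=\infty$ *and* $\alpha_n/\gamma_n\to0$.

*Then $\Omega$ has a unique point $P_\Omega u$ nearest to $u$, and $x_n\to P_\Omega u$.*

*Proof* Put $M_3=M_F$. The first three lines of (2.1) are instances of (1.2): the pairs $(x_n,u_n)$, $(u_n,z_n)$ and $(z_n,y_n)$ correspond to $(A_3,M_3,\lambda_n)$, $(A_2,M_2,s_n)$ and $(A_1,M_1,r_n)$, respectively. By Lemma 1.1 and (a), Lemma 1.2 applies to all three.

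First, a nearest point exists. Take a weakly convergent sequence $p_n\in\Omega$ with $\|u-p_n\|\to\operatorname{dist}(u,\Omega)$. Apply Lemma 1.2 with $v_n=v_n^+=p_n$, and Lemma 1.3 to the sequence $p_n$. In each case $d_n=0$, so the weak limit lies in $\Omega$. It is a nearest point by weak lower semicontinuity of the norm.

Let $p$ be any nearest point. We show that $x_n\to p$, which also proves uniqueness. Put

$$E_n=\|x_n-p\|^2,\qquad D_n=\|x_n-p\|^2-\|W_ny_n-p\|^2.$$

Thus $D_n$ is the sum of the four nonnegative quantities $d_n$ that Lemmas 1.2 and 1.3 attach to the steps

$$x_n\mapsto u_n\mapsto z_n\mapsto y_n\mapsto W_ny_n.$$

Apply (1.1) to the last line of (2.1), and keep only the term involving $u$ in the last sum. This gives

$$E_{n+1}+\alpha_n\|u-x_{n+1}\|^2\le\alpha_n\|u-p\|^2+(1-\alpha_n)E_n-\gamma_nD_n. \tag{2.2}$$

Suppose that $0<\varepsilon<\limsup E_n$. Then

$$E_{n+1}-\varepsilon>(1-\alpha_n)(E_n-\varepsilon) \tag{2.3}$$

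for infinitely many $n$. Otherwise, for some $m$ and all $n\ge m$, we would have $E_{n+1}-\varepsilon\le(E_m-\varepsilon)\prod_{k=m}^n(1-\alpha_k)$, and the right-hand side tends to $0$ by (b).

From now on, $n$ runs through the indices satisfying (2.3). Combining (2.2) with (2.3) and dividing by $\alpha_n$, we obtain

$$\boxed{\ \|u-x_{n+1}\|^2+\frac{\gamma_n}{\alpha_n}D_n<\|u-p\|^2-\varepsilon.\ } \tag{2.4}$$

Hence $x_{n+1}$ is bounded and, by (b), $D_n\to0$. Passing to a subsequence, let $x_{n+1}\rightharpoonup q$.

By Lemmas 1.2 and 1.3, the displacement in each of the four steps tends to $0$. Since also $\alpha_n\le\alpha_n/\gamma_n\to0$,

$$(1-\alpha_n)(x_{n+1}-x_n)=\alpha_n(u-x_{n+1})+\gamma_n(W_ny_n-x_n)\to0.$$

Therefore $x_n$, $u_n$, $z_n$ and $y_n$ all converge weakly to $q$, and the same two lemmas give $q\in\Omega$. But (2.4) yields $\|u-q\|^2\le\|u-p\|^2-\varepsilon$, contrary to the choice of $p$. Hence $E_n\to0$. □

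**Remark 2.2** Theorem 2.1 contains [2, Theorem 2.1]. The assumptions there include (a), $\sum\alpha_n=\infty$, $\alpha_n\to0$ and $\limsup\beta_n<1$. The last two give $\liminf\gamma_n>0$, so (b) holds. The following further assumptions of [2] are not needed:

- $\liminf\beta_n>0$;
- $\sup_k\theta_k<1$;
- $\lambda_{n+1}-\lambda_n\to0$, $r_{n+1}-r_n\to0$ and $s_{n+1}-s_n\to0$.

In [2] the weights in (1.3) are also denoted by $\gamma_k$. Our statement allows them to equal the weights in (2.1) or to be chosen independently.

**Remark 2.3** The iteration can always be carried out. The resolvent of a maximal monotone operator is single-valued and defined on all of $H$, by Minty's theorem [14]. Under (A1)–(A4), for each $x\in H$ and $r>0$ there is $z\in C$ with $F(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$ [13]. The proof above uses neither fact, since it applies to any sequences satisfying (2.1).

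## 3 Applications

We record the two special cases considered in [2], with a constant anchor and with $y_n$ computed from $z_n$. Let $P_C$ be the metric projection onto $C$. Write $VI(C,A)$ for the set of $x\in C$ such that $\langle Ax,y-x\rangle\ge0$ for all $y\in C$.

**Theorem 3.1** *Let $C$, $F$, $A_j$, $S_k$, $W_n$, $u$, $x_1$ and the parameters be as in Theorem 2.1, including* (a) *and* (b). *Suppose that*

$$\Omega:=\bigcap_k\operatorname{Fix}(S_k)\cap EP(F,A_3)\cap VI(C,A_1)\cap VI(C,A_2)\ne\emptyset.$$

*Replace the two middle lines of* (2.1) *by*

$$z_n=P_C(u_n-s_nA_2u_n),\qquad y_n=P_C(z_n-r_nA_1z_n).$$

*Then $x_n\to P_\Omega u$.*

*Proof* The normal cone operator $N_C$ is maximal monotone, with domain $C$ and resolvent $P_C$ [14]. Moreover, $(A_j+N_C)^{-1}(0)=VI(C,A_j)$. Take $M_1=M_2=N_C$ in Theorem 2.1. □

A mapping $T:C\to C$ is a *$\kappa$-strict pseudo-contraction*, where $0\le\kappa<1$, if

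$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2,\qquad x,y\in C.$$

**Theorem 3.2** *Let $T_j:C\to C$ be a $\kappa_j$-strict pseudo-contraction and put $\delta_j=(1-\kappa_j)/2$ for $j=1,2$. Let $C$, $F$, $A_3$, $S_k$, $W_n$, $u$, $x_1$ and the parameters be as in Theorem 2.1, including* (a) *and* (b). *Suppose that*

$$\Omega:=\bigcap_k\operatorname{Fix}(S_k)\cap EP(F,A_3)\cap\operatorname{Fix}(T_1)\cap\operatorname{Fix}(T_2)\ne\emptyset.$$

*Replace the two middle lines of* (2.1) *by*

$$z_n=(1-s_n)u_n+s_nT_2u_n,\qquad y_n=(1-r_n)z_n+r_nT_1z_n.$$

*Then $x_n\to P_\Omega u$.*

*Proof* Expanding the defining inequality shows that $A_j=I-T_j$ is $\delta_j$-inverse-strongly monotone. Testing the variational inequality with $y=T_jx$ gives $VI(C,A_j)=\operatorname{Fix}(T_j)$. Since $r_n,s_n<1$, the points projected in Theorem 3.1 already lie in $C$. That theorem therefore applies. □

## References

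1. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)
2. Sun, L: Hybrid methods for common solutions in Hilbert spaces with applications. J. Inequal. Appl. **2014** (2014)
3. Shimoji, K, Takahashi, W: Strong convergence to common fixed points of infinite nonexpansive mappings and applications. Taiwan. J. Math. **5**, 387–404 (2001)
4. Suzuki, T: Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals. J. Math. Anal. Appl. **305**, 227–239 (2005)
5. Aoyama, K, Kimura, Y: Strong convergence theorems for strongly nonexpansive sequences. Appl. Math. Comput. **217**, 7537–7545 (2011)
6. Aoyama, K, Toyoda, M: Approximation of common fixed points of strongly nonexpansive sequences in a Banach space. arXiv:1804.10757 (2018)
7. Sipoş, A: Abstract strongly convergent variants of the proximal point algorithm. arXiv:2108.13994 (2021)
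8. Maingé, P-E: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899–912 (2008)
9. Barros, P, Behling, R, Guigues, V, Santos, L-R: New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451 (2026)
10. Zhang, H, Wang, F: An iterative method with norm convergence for a class of generalized equilibrium problems. J. Appl. Math. **2013**, Article ID 647524 (2013)
11. Yao, Y, Yao, Z, Abdou, AAN, Cho, YJ: Self-adaptive algorithms for proximal split feasibility problems and strong convergence analysis. Fixed Point Theory Appl. **2015**, 205 (2015)
12. Aoyama, K, Kimura, Y, Takahashi, W: Maximal monotone operators and maximal monotone functions for equilibrium problems. J. Convex Anal. **15**, 395–409 (2008)
13. Blum, E, Oettli, W: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123–145 (1994)
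14. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
15. Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems. Preprint, arXiv:2612.42517
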